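# Shortest Confidence Intervals for the Shift Parameter of a Quantum State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a shift parameter from $n$ copies of a quantum state, uniformly over a compact interval on which the parameter is identifiable. The normal confidence interval given by the quantum Cramér–Rao bound turns out not to be the shortest. For pure states whose generator has finite variance, we find the limiting optimal error probability. At high confidence the optimal interval is shorter by the universal factor $\tau=0.8917\ldots$. If the generator has an exponential moment, the same constant gives the exact large deviation rate at small tolerances. For faithful states in finite dimension, separable measurements asymptotically achieve exactly the normal interval, while entangled ones do strictly better at every confidence level.

## 1. Introduction

One-parameter quantum estimation is usually described by a single number, the Fisher information $F$ of the symmetric logarithmic derivative [8], [9]. In a regular model, the best mean square error from $n$ copies is asymptotically $1/(nF)$. It is attained by measuring the copies one at a time and adapting the measurement to a rough first estimate [6]. See [4] for the general asymptotic theory.

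For shifts of a pure state with a generator of finite variance, Holevo [10] showed that the canonical covariant estimate is asymptotically normal with variance $1/(nF)$. This estimate is optimal among covariant ones for every continuous conditionally negative definite loss. He also found an advantage of entangled estimates, but recorded the remark of Hayashi and Matsumoto that adaptivity removes it.

The probability of missing the parameter by more than a given tolerance is not a loss of that class. We show that for this loss the Cramér–Rao prediction fails, and that entanglement has an advantage which adaptivity cannot remove.

Let $A$ be a selfadjoint operator and $S$ a state in a separable Hilbert space, and put
$$S_\theta=e^{-i\theta A}Se^{i\theta A},\qquad \theta\in\Theta=[-\ell/2,\ell/2],\quad \ell>0 .$$
Throughout, *the states $S_\theta$, $\theta\in\Theta$, are assumed distinct.* An estimate is any probability operator valued measure $M$ on $\mathbb R$; it need not be covariant or unbiased. We study
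$$\beta_n(\delta)=\inf_M\ \sup_{\theta\in\Theta}\ \operatorname{Tr}S_\theta^{\otimes n}M\{x:|x-\theta|>\delta\}.$$
The answer involves the constant
$$\tau=\min_{\pi<\omega<2\pi}\frac1{2\pi}\Big(1-\frac{\omega}{\sin\omega}\Big)=0.8917\ldots,\qquad \tau^{-2}=1.2573\ldots \tag{1}$$
There are two main results.

1) For a pure state in which $A$ has finite variance, $\beta_n(z/\sqrt{nF})$ has a universal limit. This limit is below the normal tail for every $z>0$, and its logarithm is asymptotic to $-z^2/(2\tau^2)$. If $A$ has an exponential moment, the number of copies needed for tolerance $\delta$ and error probability $\varepsilon$ satisfies
$$n\sim\tau^2\,\frac{2\log(1/\varepsilon)}{F\delta^2}\qquad(\delta,\varepsilon\to0). \tag{2}$$
The normal approximation gives (2) without the factor $\tau^2=0.795\ldots$

2) For every faithful state in finite dimension, separable measurements, which include all adaptive ones, asymptotically give exactly the normal interval. Entangled measurements give a strictly shorter one at every confidence level. Over this class of states, the infimum of the high-confidence ratio of the two lengths is $\tau$.

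The closest earlier work concerns large deviations. Hayashi [7], following Nagaoka, proved the exponent bound $F\delta^2/2$ at small $\delta$ for strongly consistent estimates, where one sequence of estimates serves all tolerances. He also showed that collective measurements can exceed this bound at a single parameter value. Our estimates are tuned to the tolerance and exceed it uniformly in $\theta$.

Walter and Renes [14] bounded the size of confidence regions by hypothesis testing. Meyer et al. [13] studied $\beta_n(\delta)$, bounded its exponent by the Chernoff divergence, and found the exponent for commuting families. For pure states the Chernoff bound is asymptotic to $F\delta^2$, so under the assumptions of (2) it is not attained at small $\delta$. The first version of [13] also states a closed formula for the optimum in pure covariant families. As far as we know, that formula describes the canonical estimate; Theorem 1(i) shows that the canonical estimate can be improved. When the input state may also be chosen, one obtains a different extremal problem, treated by Imai and Hayashi [11].

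Sec. 2 reduces the Gaussian model to an approximation problem, whose exponent is found in Sec. 3. Sec. 4 passes to $n$ copies of a pure state. Secs. 5 and 6 treat mixed states and separable measurements. We do not determine the exact exponent for an individual mixed state, or the separable optimum for pure states. The factor $\tau$ is a high-confidence limit, and we do not claim a gain of this size at conventional levels.

## 2. Covariant Estimates in the Gaussian Model

In $L^2(\mathbb R)$ let $P$ be multiplication by $\lambda$ and let $Q=i\,d/d\lambda$. The transform $\check f(x)=(2\pi)^{-1/2}\int e^{i\lambda x}f(\lambda)\,d\lambda$ diagonalizes $Q$. The *Gaussian model* is the family
$$a_u=e^{-iuP}a,\qquad a(\lambda)=(2\pi)^{-1/4}e^{-\lambda^2/4}.$$
For a real measurable function $b$, consider the covariant estimate
$$Q_b=e^{-ib(P)}Qe^{ib(P)},$$
formally equal to $Q-b'(P)$. Its outcome in the state $a_u$ is $u+X_b$, where $X_b$ has density $|g_b|^2$ and $g_b=(e^{ib}a)^\vee$. Adding a linear function to $b$ translates $X_b$. The canonical estimate corresponds to $b=0$, and $2X_0$ is standard normal.

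Let $\xi$ be a standard normal variable independent of $X_b$. For $0\le r\le1$ put
$$B_r(z)=\inf_b\ \Pr\big\{|2\sqrt r\,X_b+\sqrt{1-r}\,\xi|>z\big\}.$$
Thus $B_0(z)=\Pr\{|\xi|>z\}\le e^{-z^2/2}$ is the normal tail. For each $r$, this is also the value given by $b=0$. Pure states will correspond to $r=1$.

Let $\mathcal Q_z$ be the set of nonnegative integrable functions whose Fourier transform vanishes outside $[-z,z]$.

**Theorem 1.** *Let $z>0$.*

*(i) $B_r(z)<B_0(z)$ for $0<r\le1$.*

*(ii) The function $B_1$ is continuous, and*
$$B_1(z)=\inf_{q\in\mathcal Q_z}\|a-\sqrt q\|_2^2. \tag{3}$$

*(iii) Suppose that an arbitrary estimate in the Gaussian model misses $u$ by more than $z/2$ with probability at most $\varepsilon$, for all $|u|\le K$. Then for every $\gamma>0$*
$$\varepsilon\ge B_1(z\sqrt{1+\gamma})-e^{-2\gamma K^2}.$$

*Proof.* (i) Put $v=(1-r)/(4r)$, $d=z/(2\sqrt r)$ and $w(x)=\Pr\{|x+\sqrt v\,\xi|\le d\}$. The success probability for $f=e^{ib}a$ is $\langle f,w(Q)f\rangle$.

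The real continuous function $h=w(Q)a$ is a positive multiple of the Fourier transform of $w(x)e^{-x^2}$. By completing the square, $w(x)e^{-x^2}$ is a positive multiple of the convolution of a centred normal law (degenerate if $v=0$) with
$$e^{-(1+2v)x^2}\,\mathbf 1\{|x|\le d'\},\qquad d'=d/(1+2v).$$
The transform of this last function is $c\lambda^{-1}\sin(d'\lambda)+O(\lambda^{-2})$ with $c>0$. So $h<0$ on a set of positive measure.

Take $b=\pi\mathbf 1\{h<0\}$. Then $f=a-\Delta$ with $\Delta=2a\mathbf 1\{h<0\}$, and
$$\langle f,w(Q)f\rangle=\langle a,w(Q)a\rangle-2\langle\Delta,h\rangle+\langle\Delta,w(Q)\Delta\rangle>\langle a,w(Q)a\rangle .$$

(ii) Given $b$, define $f$ by $\check f=g_b\mathbf 1_{[-z/2,z/2]}$. Then $|f|^2\in\mathcal Q_z$ and
$$\|a-|f|\|^2\le\|e^{ib}a-f\|^2=\Pr\{|X_b|>z/2\}.$$
Conversely, by the factorization theorem of Boas and Kac [1], every $q\in\mathcal Q_z$ equals $|f|^2$ for some $f\in L^2$ with $\check f$ supported in $[-z/2,z/2]$. For $b=\arg f$ we get
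$$\Pr\{|X_b|>z/2\}\le\|e^{ib}a-f\|^2=\|a-\sqrt q\|^2 .$$
This proves (3). Let $a^{(c)}$ be the square root of the centred normal density with variance $c^2$. Rescaling (3) gives
$$B_1(cz)^{1/2}=\inf_{q\in\mathcal Q_z}\|a^{(c)}-\sqrt q\|, \tag{4}$$
and the right side is continuous in $c$.

(iii) Let $E$ be a minimal Naimark dilation of the estimate, and put $f_u=E([u-z/2,u+z/2])a_u$. Then $\langle f_u,f_{u'}\rangle=0$ for $|u-u'|>z$, and $\|a_u-f_u\|^2$ is the error probability at $u$.

Let $\chi$ be the square root of the centred normal density with variance $1/(4\gamma)$. Define
$$\Psi(\lambda)=\frac1{\sqrt{2\pi}}\int e^{i\lambda u}\chi(u)a_u\,du,\qquad \tilde\Psi(\lambda)=\frac1{\sqrt{2\pi}}\int e^{i\lambda u}\chi(u)f_u\,du .$$
The squared norms of these vector functions are Fourier transforms of autocorrelations. Hence $\|\Psi(\lambda)\|^2$ is the centred normal density with variance $1+\gamma$, and $\|\tilde\Psi(\lambda)\|^2$ belongs to $\mathcal Q_z$. By (4) and Plancherel's theorem,
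$$B_1(z\sqrt{1+\gamma})\le\int\|\Psi-\tilde\Psi\|^2d\lambda=\int\chi(u)^2\|a_u-f_u\|^2du\le\varepsilon+e^{-2\gamma K^2}.\qquad\Box$$

## 3. The Optimal Exponent

**Theorem 2.** *There is an absolute constant $C$ such that $B_1(z)\le C(1+z)^3e^{-z^2/(2\tau^2)}$ for all $z>0$. Moreover,*
$$\lim_{z\to\infty}z^{-2}\log B_1(z)=-\frac1{2\tau^2}.$$

The estimate achieving the upper bound is formally
$$Q-\frac P{2\pi}\log\left|\frac{z+\tau P}{z-\tau P}\right|+\Big(\frac1{\pi\tau}-\frac12\Big)z .$$
Its phase comes from the outer function with modulus $\max\{a(\lambda),a(z/\tau)\}$, which is the classical minimum-phase construction of filter theory. The reciprocal of the same outer function gives the lower bound.

We use two standard facts about the Hardy space $H^2$ of the upper half-plane [5]. Its elements are the $L^2$ superpositions of the functions $e^{ix\zeta}$, $x\ge0$. The product of two of its elements has zero integral over $\mathbb R$.

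*Proof. A family of contours.* For $\zeta=s+iy$ with $y>0$, put
$$H(\zeta)=\frac1{4\pi i}\int_{-1}^1\frac{1-x^2}{x-\zeta}\,dx=\frac1{4\pi}\big[(1-\zeta^2)(\vartheta+i\eta)+2i\zeta\big].$$
Here $\vartheta=\arg\frac{\zeta-1}{\zeta+1}\in(0,\pi)$ and $\eta=\log\frac{|\zeta+1|}{|\zeta-1|}$, so that $s\eta\ge0$. The function $H$ is analytic, continuous up to the real axis, and $O(1/|\zeta|)$ at infinity. On the real axis, $\operatorname{Re}H(s)=(1-s^2)_+/4$. For real $t$ define
$$G_t(\zeta)=\tfrac12(1-\zeta^2)-H(\zeta)+it\zeta .$$

For $\pi<\omega<2\pi$, let $\Gamma_\omega$ be the circular arc from $-1$ to $1$ on which $\vartheta=2\pi-\omega$. Its equation is $1-s^2-y^2=2y\cot\omega$. Its highest point is $iy_\omega$, where $y_\omega=-\cot(\omega/2)$. On this arc,
$$4\pi\operatorname{Re}G_0=\omega(1-s^2+y^2)-2sy\eta+2y=2y\big[\omega(y+\cot\omega)-s\eta+1\big].$$
Since $y_\omega+\cot\omega=-1/\sin\omega$, we obtain
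$$\operatorname{Re}G_t(\zeta)\le y\,(T(\omega)-t)\quad\text{on }\Gamma_\omega,\qquad T(\omega)=\frac1{2\pi}\Big(1-\frac\omega{\sin\omega}\Big), \tag{5}$$
with equality at $iy_\omega$. By (1), $\min T=\tau$.

*Upper bound.* We may assume that $N=z^2/\tau^2\ge1$. Put $\lambda=\sqrt N s$ and $b(\lambda)=-N\operatorname{Im}H(s)$. On $[-1,1]$ we have $G_0=\bar H$, and therefore
$$e^{ib(\lambda)}a(\lambda)=(2\pi)^{-1/4}e^{-N/4}e^{NG_0(s)},\qquad|s|\le1 .$$
The part of $e^{ib}a$ with $|s|>1$ has squared norm at most $e^{-N/2}$. The remaining part contributes to $g_b(\sqrt N t)$ the amount
$$(2\pi)^{-3/4}\sqrt N\,e^{-N/4}I(t),\qquad I(t)=\int_{-1}^1e^{NG_t(s)}ds .$$

For $t\ge\tau$, move the contour to the arc on which $T(\omega)=\tau$. This arc meets the real axis transversally, so (5) gives
$$|I(t)|\le\int_{\Gamma_\omega}e^{-N(t-\tau)y}|d\zeta|\le\frac C{1+N(t-\tau)} .$$

For $t<0$, note that $e^{NH}-1\in H^2$. The $L^2$ transform $\int(e^{N\bar H}-1)e^{iNts}ds$ therefore vanishes for almost all $t<0$. On that half-line, $I$ is thus the transform of
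$$D=\mathbf 1_{[-1,1]}e^{N\bar H}-(e^{N\bar H}-1).$$
We have $D=1$ on $[-1,1]$. Elsewhere $H$ is purely imaginary, so $|D|\le\min(2,CN/|s|)$. Hence $\|D\|_2^2\le CN$, and Plancherel's theorem gives $\int_{t<0}|I|^2dt\le C$.

Together these estimates yield
$$\Pr\{X_b\notin[0,\tau\sqrt N]\}\le CN^{3/2}e^{-N/2}.$$
The interval has length $z$, and a linear term in $b$ centres it.

*Lower bound.* Fix $t\in(1/\pi,\tau)$, and now put $N=z^2/t^2$. Given $q\in\mathcal Q_z$, define
$$p_1(s)=e^{N(1-s^2)/2},\qquad q_1(s)=\sqrt{2\pi}\,e^{N/2}q(\sqrt Ns),\qquad \rho=|\sqrt{p_1}-\sqrt{q_1}| .$$
Then
$$\|\rho\|_2^2=\sqrt{2\pi/N}\,e^{N/2}\|a-\sqrt q\|_2^2. \tag{6}$$
The function $q_1$ is bounded and integrable, with spectrum in $[-Nt,Nt]$. So $q_1e^{iNts}\in H^2$. Also $e^{-NH}/(\zeta+i)\in H^2$, and the product of these two functions integrates to zero. Consequently
$$J_N:=\int_{\mathbb R}\frac{e^{NG_t(s)}}{s+i}\,ds=\int_{\mathbb R}(p_1-q_1)\frac{e^{iNts-NH(s)}}{s+i}\,ds .$$
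On the real axis, $|e^{-NH}|=\min(1,p_1^{-1/2})$ and $|p_1-q_1|\le2\sqrt{p_1}\,\rho+\rho^2$. It follows that
$$|J_N|\le2\sqrt\pi\,\|\rho\|_2+\|\rho\|_2^2 . \tag{7}$$

We show that $|J_N|\to\infty$. The range $|s|>1$ contributes $O(1)$. On the imaginary axis,
$$G_t(iy)=\frac1{4\pi}\big[(1+y^2)(\pi+2\arctan y)+2y\big]-ty .$$
This real function has derivative $1/\pi-t<0$ at zero and tends to infinity. So it has a minimum $m$ at some $y_0>0$, and $G_t'(iy_0)=0$.

Choose $\omega$ with $y_\omega=y_0$. By (5), $m=y_0(T(\omega)-t)>0$, and on $\Gamma_\omega$
$$\operatorname{Re}G_t(\zeta)\le my/y_0\le m-c|\zeta-iy_0|^2$$
for some $c>0$. Replace the segment $[-1,1]$ by $\Gamma_\omega$. Laplace's method at this unique nondegenerate maximum gives $|J_N|\sim c'N^{-1/2}e^{Nm}$ with $c'>0$.

The number $J_N$ does not depend on $q$. By (7), for large $N$ we have $\|\rho\|_2\ge1$ for every $q\in\mathcal Q_z$. Now (3) and (6) give $\liminf z^{-2}\log B_1(z)\ge-1/(2t^2)$. Let $t\uparrow\tau$. $\Box$

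## 4. The Limit Theorem

Let $S=|\psi\rangle\langle\psi|$, and suppose that $A$ has finite variance $\sigma^2$ in this state. Then $F=4\sigma^2>0$. We may assume that $A$ has mean zero.

**Theorem 3.** *For such a state and every $z>0$,*
$$\lim_{n\to\infty}\beta_n\big(z/\sqrt{nF}\big)=B_1(z).$$
*If in addition $\langle\psi,e^{s|A|}\psi\rangle<\infty$ for some $s>0$, then*
$$-\log\beta_n(\delta)\sim\frac{nF\delta^2}{2\tau^2}\qquad\text{whenever }\delta\to0,\ n\delta^2\to\infty . \tag{8}$$

Relation (8) implies (2). It covers moderate deviations, and also the large deviation regime in which first $n\to\infty$ and then $\delta\to0$.

Write $\hat\mu(w)=\int e^{-i\lambda w}\mu(d\lambda)$, and let $\|\mu\|$ denote total variation. For a characteristic function $k$, let $\beta[k](\delta)$ be the minimax error for a family of unit vectors with $\langle\psi_\theta,\psi_{\theta'}\rangle=k(\theta'-\theta)$, $\theta,\theta'\in\Theta$. It depends only on $k$.

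Asymptotic conversion between pure shift families, at the rate given by their variances, is known; see [12]. The next two lemmas provide the exponentially accurate form that we need.

**Lemma 1.** *Let $k_1,k_2$ be characteristic functions. Suppose that $k_1=k_2\hat\nu+\hat\mu$ on $[-\ell,\ell]$, where $\nu$ is a probability measure and $\mu$ is a real signed measure. Then*
$$\beta[k_1](\delta)^{1/2}\le\beta[k_2](\delta)^{1/2}+(2\|\mu\|)^{1/2}.$$

*Proof.* For a positive measure $\kappa$, let $e^\kappa_\theta$ be the vector $e^{-i\lambda\theta}$ in $L^2(\kappa)$. Write $\mu=\mu_+-\mu_-$. The two families
$$\psi^1_\theta\oplus e_\theta^{\mu_-},\qquad(\psi^2_\theta\otimes e^\nu_\theta)\oplus e_\theta^{\mu_+}\qquad(\theta\in\Theta)$$
have the same inner products. After enlarging the second space, there is an isometry $V$ taking the first family to the second. Hence $V\psi^1_\theta$ is within $\|\mu_+\|^{1/2}+\|\mu_-\|^{1/2}\le(2\|\mu\|)^{1/2}$ of $\psi_\theta^2\otimes e^\nu_\theta$.

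Given an estimate $M$ for the second model, extend $M\otimes I$ to the enlarged space and pull it back by $V$. The square root of an error probability is a 1-Lipschitz function of the vector, which gives the claim. $\Box$

**Lemma 2.** *Let $\Lambda$ be analytic near zero and real on the real axis, with $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(0)>0$. Let $w_0>0$ be small enough. Let $0\le\chi_0\le1$ be smooth and even, equal to $1$ on $[-w_0,w_0]$ and to $0$ outside $[-2w_0,2w_0]$. Then for some $c>0$ and all large $n$,*
$$\chi_0(w)e^{n\Lambda(-iw)}=\hat\nu_n(w)+\hat\mu_n(w),$$
*where $\nu_n$ is a probability measure and $\mu_n$ is a real measure with $\|\mu_n\|\le e^{-cn}$.*

The proof is in the Appendix. We also use the Carlson–Beurling inequality: if $f\in C_c^1$ and $f(-w)=\overline{f(w)}$, then $f=\hat\mu$ for a real measure $\mu$ with
$$\|\mu\|^2\le\|f\|_2\|f'\|_2 . \tag{9}$$
It follows from the Cauchy–Schwarz inequality with weight $c^2+\lambda^2$, optimized over $c$.

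*Proof of Theorem 3.* Put $k(w)=\langle\psi,e^{-iwA}\psi\rangle$, so that $\beta_n=\beta[k^n]$. The function $\phi_m(w)=e^{-m\sigma^2w^2/2}$ corresponds to the Gaussian model with $u=\sigma\sqrt m\,\theta$. By the definition of $B_1$ and Theorem 1(iii), for every $\gamma>0$,
$$B_1\big(\delta\sqrt{(1+\gamma)mF}\big)-e^{-\gamma m\sigma^2\ell^2/2}\le\beta[\phi_m](\delta)\le B_1\big(\delta\sqrt{mF}\big). \tag{10}$$

Since the states are distinct, $|k(w)|<1$ for $0<|w|\le\ell$. So there is a smooth even cutoff $\chi$, equal to $1$ on $[-\ell,\ell]$, on whose compact support $|k(w)|\le e^{-cw^2}$. Also $|k'(w)|\le\sigma^2|w|$.

Let $f_n=\chi\cdot(k^n-\phi_n)$. By dominated convergence, $w\mapsto f_n(w/\sqrt n)$ tends to zero in $L^2$, and its derivative stays bounded in $L^2$. The right side of (9) is invariant under dilations. Thus $f_n=\hat\mu_n$ with $\|\mu_n\|\to0$.

Apply Lemma 1 in both directions, with $\nu$ the point mass at zero. It gives $\beta_n-\beta[\phi_n]\to0$ uniformly in $\delta$. The first assertion now follows from (10) and the continuity of $B_1$.

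Under the exponential moment assumption, $K(\zeta)=\log\langle\psi,e^{\zeta A}\psi\rangle$ is analytic near zero. Fix $0<\gamma<1$. Apply Lemma 2, with $2w_0<\ell$, to each of the functions
$$K(\zeta)-(1-\gamma)\sigma^2\zeta^2/2,\qquad(1+\gamma)\sigma^2\zeta^2/2-K(\zeta).$$
Multiply the resulting identities by $\phi_{(1-\gamma)n}$ and $k^n$ respectively. This does not increase the total variation of the remainders. By (9), the functions $(\chi-\chi_0)k^n$ and $(\chi-\chi_0)\phi_{(1+\gamma)n}$ are transforms of exponentially small real measures. Therefore, on $[-\ell,\ell]$,
$$k^n=\phi_{(1-\gamma)n}\hat\nu_n+\hat\mu_n,\qquad\phi_{(1+\gamma)n}=k^n\hat\nu_n'+\hat\mu_n',$$
with probability measures $\nu_n,\nu_n'$ and exponentially small real measures $\mu_n,\mu_n'$.

Put $z=\delta\sqrt{nF}$. Lemma 1 and (10) give, for some $c=c(\gamma)>0$, all large $n$ and all $\delta$,
$$B_1\big((1+\gamma)z\big)^{1/2}-e^{-cn}\le\beta_n(\delta)^{1/2}\le B_1\big(\sqrt{1-\gamma}\,z\big)^{1/2}+e^{-cn}.$$
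In the regime (8) we have $z\to\infty$ and $z^2=o(n)$. By Theorem 2 the terms $e^{-cn}$ are negligible, and letting $\gamma\to0$ proves (8). $\Box$

## 5. Mixed States

From now on *the Hilbert space is finite dimensional and $S>0$.* Put $S'=-i[A,S]$, which is nonzero, and define $L$ by $S'=(LS+SL)/2$. Then $F=\operatorname{Tr}SL^2>0$. We may assume that $\operatorname{Tr}SA=0$. Put
$$\sigma^2=\operatorname{Tr}SA^2,\qquad r=\frac F{4\sigma^2}.$$
The identities $\operatorname{Tr}S'=0$, $\operatorname{Tr}S'A=0$ and $\operatorname{Tr}S'L=F$ give
$$\operatorname{Tr}SL=0,\qquad\operatorname{Tr}SLA=iF/2 . \tag{11}$$
In particular $0<r\le1$, by the Cauchy–Schwarz inequality.

**Theorem 4.** *For a faithful state in finite dimension and every $z>0$,*
$$B_1(z)\le\liminf_n\beta_n\big(z/\sqrt{nF}\big)\le\limsup_n\beta_n\big(z/\sqrt{nF}\big)\le B_r(z)<B_0(z).$$
*Moreover,*
$$B_r(z)\le C(1+z)^3e^{-z^2/(2c_r^2)},\qquad c_r=\min\big\{e^{-r^2/50},\ \tau\sqrt r+\sqrt{1-r}\big\}<1 . \tag{12}$$

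*Proof. Lower bound.* We use the purification of least variance [12]. In an eigenbasis of $S$, with eigenvalues $p_j$, put
$$\tilde A_{jk}=\frac{2\sqrt{p_jp_k}}{p_j+p_k}A_{jk}.$$
The Hilbert–Schmidt vectors $e^{-i\theta A}\sqrt S\,e^{i\theta\tilde A}$ purify $S_\theta$ and form a pure shift family. Its generator has mean zero and variance
$$\|A\sqrt S-\sqrt S\tilde A\|_2^2=\frac12\sum_{j,k}\frac{(p_j-p_k)^2}{p_j+p_k}|A_{jk}|^2=\frac F4 .$$
Any estimate for $S_\theta$ can be applied to the purification, so Theorem 3 gives the lower bound.

*A local estimate.* Let $A_j,L_j$ act on the $j$-th copy, and put
$$P_n=\frac1{\sigma\sqrt n}\sum_jA_j,\qquad Q_n=\frac\sigma{F\sqrt n}\sum_jL_j .$$
For a continuous real $b$, apply the unitary $e^{ib(P_n)}$ and then measure $Q_n$. The unitary is the only entangling step.

Suppose that $\theta=u_n/(\sigma\sqrt n)$ with $u_n\to u$. We claim that the outcome converges in law to
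$$u+X_b+\sqrt v\,\xi,\qquad v=(1-r)/(4r). \tag{13}$$
Its characteristic function at $y$ is $C_n(f_n,f_n)$, where $f_n(\lambda)=e^{ib(\lambda)-iu_n\lambda}$ and
$$C_n(f,g)=\operatorname{Tr}S^{\otimes n}\bar f(P_n)e^{iyQ_n}g(P_n).$$
Let $C(f,g)$ be the same expression for $P,Q$ in the Gaussian state $\mathsf E\,|a_{\sqrt v\xi}\rangle\langle a_{\sqrt v\xi}|$. By (11), the pairs $(P_1,Q_1)$ and $(P,Q)$ have the same first and second moments.

If $f,g$ are exponentials $e^{is\lambda}$, then $C_n(f,g)$ is the $n$-th power of a one-copy trace. A second order expansion gives $C_n(f,g)\to C(f,g)$, as in the quantum central limit theorem [3]. The convergence extends by linearity to trigonometric polynomials.

Next, $|C_n(f,g)|\le\|f\|\,\|g\|$, with norms in $L^2$ of the law of $P_n$, and likewise for $C$. These laws converge weakly to the standard normal law, in whose $L^2$ space trigonometric polynomials are dense. Since the $f_n$ are bounded, continuous and locally uniformly convergent, (13) follows.

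*Localization.* Fix $0<\gamma<1$. Measure $\lfloor\gamma n\rfloor$ copies separately with a fixed informationally complete measurement. On $\Theta$ we have $\|S_\theta-S_{\theta'}\|\ge c|\theta-\theta'|$. So the minimum distance estimate $\tilde\theta$ satisfies $\mathsf E(\tilde\theta-\theta)^2\le C/(\gamma n)$, uniformly in $\theta$.

Apply $e^{i\tilde\theta A}$ to each of the other $n'$ copies and perform the local estimate. If its outcome is $X$, report $\tilde\theta+X/(\sigma\sqrt{n'})$.

The local parameter $u=\sigma\sqrt{n'}(\theta-\tilde\theta)$ is uniformly tight. The law (13) has a density, so the conditional error probability converges uniformly for bounded $u$. Hence the error probability at tolerance $z/\sqrt{nF}$ converges, uniformly on $\Theta$, to
$$\Pr\{|2\sqrt rX_b+\sqrt{1-r}\,\xi|>z\sqrt{1-\gamma}\}.$$
Let $\gamma\to0$. Continuous phases approximate any $e^{ib}a$ in $L^2$, so we obtain the upper bound $B_r(z)$. The strict inequality is Theorem 1(i).

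*Proof of (12).* With $y=z/(\tau\sqrt r+\sqrt{1-r})$, a union bound gives $B_r(z)\le B_1(\tau y)+B_0(y)$. By Theorem 2 this accounts for the second entry in $c_r$.

For the first entry take $b(\lambda)=-\epsilon\lambda^3/3$. Shifting the contour in the Fourier transform of $f=e^{ib}a$ gives
$$\mathsf Ee^{tX_b}=\int|f(\lambda+it/2)|^2d\lambda=(1-2\epsilon t)^{-1/2}e^{t^2/8-\epsilon t^3/12},\qquad2\epsilon t<1 .$$
For $W=2\sqrt rX_b+\sqrt{1-r}\,\xi$ and $\alpha=4\sqrt r\,\epsilon$, this becomes
$$\mathsf Ee^{tW}=(1-\alpha t)^{-1/2}e^{t^2/2-r\alpha t^3/6},\qquad\alpha t<1 .$$
Given $y>0$, put $\eta=r/5$, $t_\pm=ye^{\pm\eta}$, $\alpha=3/(4t_+)$ and
$$x_\pm=y\cosh\eta\mp r\alpha t_\pm^2/6 .$$
Markov's inequality at $t_+$ and at $-t_-$ yields $\Pr\{W\notin[-x_-,x_+]\}\le3e^{-y^2/2}$. The half-length of this interval is
$$y\cosh\eta\,\Big[1-\frac r8(1-e^{-2\eta})\Big]\le y\,e^{r^2/50-r^2/25}=y\,e^{-r^2/50},$$
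because $1-e^{-2\eta}\ge2\eta(1-\eta)\ge8r/25$. A linear term in $b$ centres the interval. $\Box$

## 6. Semiclassical Estimation

Call an estimate *separable* if each of its operators $M(\cdot)$ is a sum of products $E_1\otimes\dots\otimes E_n$ of positive operators. This class contains every protocol made of operations on single copies and classical communication, with any number of rounds. Let $\beta_n^{\rm sep}$ be the minimax error over this class.

**Theorem 5.** *For a faithful state in finite dimension and every $z>0$,*
$$\lim_n\beta_n^{\rm sep}\big(z/\sqrt{nF}\big)=B_0(z).$$

*Proof.* The estimate of Sec. 5 with $b=0$ is separable, which gives the upper bound. It is the usual two-step procedure [6].

For the lower bound, round the estimate to a grid of mesh at most $1/n$ in $\Theta$. This changes $z$ by $o(1)$, so it suffices to consider estimates with finitely many values. After refinement, each of the finitely many outcomes corresponds to a nonzero product $E_1\otimes\dots\otimes E_n$.

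For a Hermitian matrix $Y$, define the random variables
$$[Y]_j=\frac{\operatorname{Tr}E_jY}{\operatorname{Tr}E_jS}.$$
They are bounded by $\|S^{-1/2}YS^{-1/2}\|$. Since the products sum to the identity, at $\theta=0$ we have
$$\mathsf E\prod_{j\in I}[Y]_j=(\operatorname{Tr}Y)^{|I|}\qquad\text{for every }I\subset\{1,\dots,n\}. \tag{14}$$
In particular the $[Y]_j$ are uncorrelated, whatever the dependence between the local measurements.

Put $\theta=u/\sqrt{nF}$, and let $S''$ be the second derivative of $S_\theta$ at zero. The likelihood ratio is $\mathcal L(u)=\prod_j[S_\theta]_j$. Uniformly over outcomes and bounded $u$,
$$\log\mathcal L(u)=uZ-\tfrac12u^2J+\tfrac12u^2R+O(n^{-1/2}),$$
where
$$Z=\frac1{\sqrt{nF}}\sum_j[S']_j,\qquad J=\frac1{nF}\sum_j[S']_j^2,\qquad R=\frac1{nF}\sum_j[S'']_j .$$
As in [2], the Cauchy–Schwarz inequality gives $[S']_j^2\le[LSL]_j$. We have $\operatorname{Tr}LSL=F$ and $\operatorname{Tr}S''=0$. By (14) and Chebyshev's inequality, the event
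$$\Omega_n=\{J\le1+n^{-1/4},\ |R|\le n^{-1/4}\}$$
has probability $1-O(n^{-1/2})$ at $\theta=0$.

Similarly $[S_\theta]_j^2\le[S_\theta S^{-1}S_\theta]_j$, and the last matrix has trace $1+O(\theta^2)$. By (14), $\mathsf E\mathcal L(u)^2\le e^{Cu^2}$. Hence the probability of $\Omega_n$ under the parameter $u$ also tends to one, uniformly for bounded $u$. On $\Omega_n$, for bounded $u$,
$$\mathcal L(u)=(1+o(1))\,\mathcal L_0(u),\qquad\mathcal L_0(u)=e^{uZ-u^2J_0/2},\quad J_0=\min(J,1).$$

For any $x$, the function $e^{t^2/2}\,(\mathcal L_0(x+t)+\mathcal L_0(x-t))$ is a positive multiple of
$$e^{(1-J_0)t^2/2}\cosh\big((Z-J_0x)t\big).$$
It is therefore nondecreasing for $t\ge0$. Consequently, for $T>z$,
$$\int_{x-z}^{x+z}\mathcal L_0\,du\le\frac{1-B_0(z)}{1-B_0(T)}\int_{x-T}^{x+T}\mathcal L_0\,du .$$
Let $x$ be the estimate on the scale of $u$. Success at some $|u|\le K$ requires $|x|\le K+z$. Using $\mathsf E\mathcal L(u)=1$, we obtain
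$$\frac1{2K}\int_{-K}^K\Pr\nolimits_u\{|x-u|\le z\}\,du\le\frac{1-B_0(z)}{1-B_0(T)}\cdot\frac{K+z+T}K+o(1).$$
The error term is uniform over separable estimates. Let $n$, then $K$, then $T$ tend to infinity. $\Box$

For $0<\varepsilon<1$, let $\delta_n(\varepsilon)=\inf\{\delta:\beta_n(\delta)\le\varepsilon\}$ be the optimal half-length at confidence $1-\varepsilon$. Define $\delta_n^{\rm sep}(\varepsilon)$ in the same way.

**Corollary.** *For a faithful state in finite dimension and every $0<\varepsilon<1$,*
$$\limsup_n\frac{\delta_n(\varepsilon)}{\delta_n^{\rm sep}(\varepsilon)}<1 .$$
*Furthermore,*
$$\tau\le\liminf_{\varepsilon\to0}\liminf_n\frac{\delta_n(\varepsilon)}{\delta_n^{\rm sep}(\varepsilon)}\le\limsup_{\varepsilon\to0}\limsup_n\frac{\delta_n(\varepsilon)}{\delta_n^{\rm sep}(\varepsilon)}\le c_r<1,$$
*and $\tau$ is the best lower bound valid for all such states.*

*Proof.* By Theorem 5, $\sqrt{nF}\,\delta_n^{\rm sep}(\varepsilon)\to z_\varepsilon$, where $B_0(z_\varepsilon)=\varepsilon$. The function $B_r$ is an infimum of continuous functions, and $B_r(z_\varepsilon)<\varepsilon$. So $B_r(z)<\varepsilon$ for some $z<z_\varepsilon$, and Theorem 4 gives the first claim.

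As $\varepsilon\to0$ we have $z_\varepsilon^2\sim2\log(1/\varepsilon)$. For small $\varepsilon$, (12) gives $B_r(cz_\varepsilon)<\varepsilon$ if $c>c_r$, and Theorem 2 gives $B_1(cz_\varepsilon)>\varepsilon$ if $0<c<\tau$. With Theorem 4 this proves the chain of inequalities.

Finally, take the qubit state $S=(I+\sqrt r\,\sigma_x)/2$ with $0<r<1$, the generator $A=\sigma_z/2$, and $\ell<2\pi$. Its ratio $F/(4\sigma^2)$ equals $r$, and $c_r\to\tau$ as $r\uparrow1$. $\Box$

## 7. Appendix

*Proof of Lemma 2.* The function $\chi_0(w)e^{n\Lambda(-iw)}$ is the transform of
$$h_n(\lambda)=\frac1{2\pi}\int\chi_0(w)e^{n\Lambda(iw)-i\lambda w}dw,$$
which is real and has integral one. It suffices to show that its negative part $h_n^-$ has exponentially small integral. Indeed, we may then take $\nu_n$ with density $h_n^+/\int h_n^+$, which gives $\|\mu_n\|\le2\int h_n^-$.

Put $v=\Lambda''(0)$. Take $w_0$ so small that $\Lambda$ is analytic and $\operatorname{Re}\Lambda''\ge v/2$ on $|\zeta|\le3w_0$. By Taylor's formula,
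$$\operatorname{Re}\Lambda(s+iw)\le\Lambda(s)-vw^2/4,\qquad|s|\le w_0,\ |w|\le2w_0 . \tag{15}$$
Choose $0<s_0\le w_0$ such that $\Lambda\le vw_0^2/8$ on $[-s_0,s_0]$. For real $x$, let $s$ minimize $\Lambda(s)-xs$ on this interval. Then $sx\ge0$.

Move the segment $\{iw:|w|\le w_0\}$ of the integration contour to real part $s$. By (15), the two connecting segments and the range $|w|>w_0$ contribute $O(e^{-nvw_0^2/8})$, uniformly in $x$. Thus
$$h_n(nx)=\frac1{2\pi}\int_{-w_0}^{w_0}e^{n[\Lambda(s+iw)-x(s+iw)]}dw+O(e^{-nvw_0^2/8}).$$
The first term is real. There are two cases.

If $\Lambda'(s)=x$, rescale $w$ by $\sqrt n$ and use (15) for domination. The first term equals
$$e^{n(\Lambda(s)-xs)}\,(2\pi n\Lambda''(s))^{-1/2}(1+o(1)),$$
uniformly in $s$. It is therefore positive for all large $n$.

Otherwise $s=\pm s_0$, and
$$\Lambda(s)-xs\le\Lambda(s)-s\Lambda'(s)\le-vs_0^2/4 .$$
By (15), the first term is then exponentially small.

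In both cases $h_n^-\le Ce^{-c_1n}$, with $c_1>0$ independent of $x$. Two integrations by parts also give $|h_n(\lambda)|\le Cn^2/\lambda^2$. Integrating the smaller of these two bounds yields $\int h_n^-\le C'ne^{-c_1n/2}$. $\Box$
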